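\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\def\1{\mathbf{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title[L\'evy processes observed through an arbitrary noise]{Adaptive pointwise estimation for L\'evy processes observed through a noise of arbitrary law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the L\'evy density at a point from $n$ observations with step $\Delta\le1$, as $n\Delta\to\infty$. The process may have infinite variation and a Brownian part. The observations may carry a stationary, finitely dependent noise whose law is unknown and otherwise unrestricted: it need not have a moment, a density or a non-vanishing characteristic function. We prove an oracle inequality with a local bias term for a data-driven estimator. It extends the inequality of Bec and Lacour, which concerns exact high frequency data on a process of bounded variation. Matching lower bounds give the minimax rate and the price of adaptation, logarithms included, for every sampling step and every jump activity $\alpha\in[0,2]$. When $\Delta\le(\log n\Delta)^{-\alpha}$, a noise of arbitrary unknown law is no more harmful than a known Gaussian noise. When $\Delta$ is fixed and $\alpha>0$, it is strictly more harmful.
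\end{abstract}

\maketitle

\section{Introduction}

Let $(L_t,t\ge0)$ be a real L\'evy process, with $\E e^{iuL_t}=e^{t\Psi(u)}$ and
\begin{equation}\label{LK}
\Psi(u)=i\gamma u-\frac{\sigma^2u^2}{2}+\int\big(e^{iux}-1-iux\1_{|x|\le1}\big)N(x)\,dx .
\end{equation}
The data are
\begin{equation}\label{model}
Y_k=L_{k\Delta}+\eps_k,\qquad k=1,\dots,n,
\end{equation}
where the noise $(\eps_k)$ is independent of $L$, has an unknown law, and may be zero. We put $g(x)=xN(x)$ and want to estimate $g(x_0)$, or equivalently $N(x_0)$, at a given $x_0\ne0$. The horizon $T=n\Delta$ tends to infinity, and $\Delta\in(0,1]$ may depend on $n$ in any way.

Our starting point is the paper of Bec and Lacour \cite{BL}. They treat exact observations of a driftless process of bounded variation with at least five moments. They prove an oracle inequality for a kernel estimator with a locally selected bandwidth, the bias being measured in the uniform norm on $\R$. If $g$ is H\"older of order $\beta\ge1$ on the whole line, has a bounded derivative, and $\Delta=O(n^{-1/3})$, the quadratic risk is of order
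\begin{equation}\label{classical}
h_T^{2\beta},\qquad\text{where } h_T=(\log T/T)^{1/(2\beta+1)}.
\end{equation}
For exact observations, several of these restrictions are absent from other works. Neumann and Rei\ss\ \cite{NR} consider general processes at low frequency, and Kappus and Rei\ss\ \cite{KR} at any frequency. Pointwise rates at low frequency appear in Belomestny \cite{Bel}. Kappus \cite{Kap} proves a low frequency oracle inequality for linear functionals, point values included, under bounded variation and an exponential moment. Coca \cite{Coca} gives an adaptive estimator for compound Poisson processes that covers both sampling regimes. At high frequency, infinite variation is allowed by Duval and Mariucci \cite{DM} for integrated losses and by Kato and Kurisu \cite{KK} for confidence bands.

Noise changes the problem, because an increment $Y_{k+1}-Y_k$ is then of order one whether or not a jump has occurred. Vetter \cite{Vet} adapts the pre-averaging method of \cite{JLMPV} to estimate the tail integral of the L\'evy measure from noisy high frequency data. Garnier \cite{Gar} estimates a jump density in integrated risk from many independent compound Poisson processes observed with an unknown noise. Neither work gives the pointwise minimax risk in \eqref{model}.

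Our estimator is built as follows. We cut the sample into short blocks, take a trimmed mean in each block, and average the trimmed means over windows of duration $\delta$. Let $Z_1$ be the difference between two adjacent window averages, and $Z_2$ the difference between two averages separated by one window. Then $Z_2$ is distributed as $Z_1$ plus an independent copy of $L_\delta$, whatever the noise. Hence
\[
\E e^{iuZ_2}=e^{\delta\Psi(u)}\,\E e^{iuZ_1},
\]
and $\Psi$ can be recovered from a ratio of characteristic functions, with no bias coming from $\Delta$, the noise or the trimming. The main difficulty is to keep the denominator away from zero and to obtain a sharp variance bound with no information on the tails or the atoms of the noise.

Several ingredients are borrowed. Robust pre-averaging is studied by Mykland and Zhang \cite{MZ}, and characteristic functions of pre-averaged data by Bull \cite{Bull}. An unknown noise is removed by a ratio of characteristic functions in \cite{Gar}, and the logarithm of an empirical characteristic function is used for decompounding in \cite{EGS}. The bandwidth selection is of the type introduced in \cite{Lep,GL}, with a random penalty as in \cite{Kap}.

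The main result is the oracle inequality of Theorem~\ref{oracle}. It contains the risk bound of \cite{BL} whenever $\Delta\log T$ is bounded (Proposition~\ref{compare}). Suppose that $g$ has smoothness $\beta>0$ at the single point $x_0$, and that the small jumps have activity at most $\alpha\in[0,2]$. The risk of our estimator, which uses neither $\alpha$ nor $\beta$, is then of order $h^{2\beta}$, where $h$ solves
\[
Th^{2\beta+1}=e^{A(h)}\log T,\qquad
A(h)=\begin{cases}
a&\text{without noise},\\
a+\tau\sqrt a/h&\text{for a Gaussian noise of variance }\tau^2,\\
(a+\sqrt a)/h&\text{for a noise of arbitrary law},
\end{cases}
\]
and $a\asymp\Delta h^{-\alpha}$. All three rates are optimal among adaptive estimators, and the same equation without $\log T$ gives the minimax rate. In particular, the rate \eqref{classical} survives an arbitrary noise if and only if $\Delta=O(h_T^{2+\alpha})$. Under the hypotheses used in \cite{BL} to obtain \eqref{classical}, this condition is automatic once $\beta\ge3/2$. The irregular sampling also studied in \cite{BL} is not treated here, and we make no attempt to optimize constants.

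Section~\ref{Notations} lists the assumptions. Section~\ref{Risk} defines the estimator and states the upper and lower bounds. The rates are made explicit in Section~\ref{Examples}, and Section~\ref{Proofs} contains the proofs.

\section{Notations and assumptions}\label{Notations}

We write $f^*(u)=\int e^{iux}f(x)dx$, with the same convention for measures. Convolution is denoted by $\star$, and $\|\cdot\|_1$ is the $\mathbb L^1$ norm or the total variation norm. Throughout, $x_0\neq0$, a real $M\ge1$ and an integer $\nu\ge0$ are fixed. Let $\Lambda$ be a function on $(0,1]$ with $1\le\Lambda(h)\le Mh^{-2}$. The assumptions on the process are the following.

\begin{description}
\item[G1] $|\gamma|\le M$ and $|g(x)|\le M\max(|x|^{-2},|x|^{-1/M})$ for all $x\ne0$.
\item[G2($\Lambda$)] $\sigma^2h^{-2}+\int(1\wedge x^2h^{-2})N(x)dx\le\Lambda(h)$ for all $h\in(0,1]$.
\item[G3($\beta$)] There is a polynomial $P$ of degree less than $\beta$ such that $|g(x)-P(x)|\le M|x-x_0|^\beta$ whenever $|x-x_0|\le|x_0|/2$.
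\end{description}

For $M$ large, G1 holds for any stable process, and for any process such that $xg(x)$ is bounded. The latter is the case under the assumptions of \cite[Theorem 3.2]{BL}, where $xg(x)$ has an integrable Fourier transform. Assumption G2 only names the activity of the process: every triplet satisfies it for some $M$ and $\Lambda$. Assumption G3 is not needed for the oracle inequality.

The noise satisfies one of two conditions.

\begin{description}
\item[E1($\tau$)] The $\eps_k$ are i.i.d.\ centered Gaussian with variance at most $\tau^2$, where $0\le\tau\le M$.
\item[E2] The sequence $(\eps_k)$ is strictly stationary, $(\eps_i)_{i\le k}$ is independent of $(\eps_i)_{i>k+\nu}$ for every $k$, and $\pr(|\eps_1|>M)\le1/8$.
\end{description}

Exact observation is E1($0$). Every stationary $\nu$-dependent sequence satisfies E2 for $M$ large. The estimator uses the bound $\nu$ on the range of dependence ($\nu=0$ for independent errors), and no other information about the noise or the process. With $a=a(h)=\Delta\Lambda(h)$, we set
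\begin{equation}\label{defA}
A(h)=a+\frac{\tau\sqrt a}{h}\quad\text{under E1($\tau$)},\qquad
A(h)=\frac{a+\sqrt a}{h}\quad\text{under E2}.
\end{equation}
Each statement below holds for either noise condition, with the corresponding $A$.

For $\alpha\in[0,2]$ and $\beta>0$, let $\cP(\alpha,\beta)$ be the set of laws of $(L,\eps)$ satisfying G1, G2 with $\Lambda(h)=Mh^{-\alpha}$, G3($\beta$) and the chosen noise condition. For this class, \eqref{defA} defines a nonincreasing function on $(0,\infty)$. We denote by $h_\beta(t)$ the unique solution of
\begin{equation}\label{defh}
t\,h^{2\beta+1}=e^{A(h)}.
\end{equation}
Then $h_\beta(t)\ge t^{-1/(2\beta+1)}$, and $h_\beta(t)\to0$ as $t\to\infty$, uniformly in $\Delta$ and $\tau$.

The kernel $K$ is a real even Schwartz function such that $K^*=1$ on $[-1/2,1/2]$ and $K^*=0$ outside $[-1,1]$. For $0<h\le1$ we put $K_h=h^{-1}K(\cdot/h)$ and
\[
f_h(x)=\frac{x^2}{x_0}K_h(x-x_0),\qquad \kappa_h(u)=\frac1{2\pi}f_h^*(-u),\qquad\text{so that }f_h(x)=\int e^{iux}\kappa_h(u)du .
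\]
The function $\kappa_h$ vanishes outside $[-1/h,1/h]$, and it is bounded and Lipschitz uniformly in $h$. Since $f_h(0)=f_h'(0)=0$, formula \eqref{LK} and Fubini's theorem give
\begin{equation}\label{gh}
g_h:=\int\Psi(u)\kappa_h(u)du=\frac{\sigma^2}{x_0}K_h(x_0)+\frac1{x_0}\int K_h(x-x_0)\,xg(x)\,dx .
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. These constants, and the meaning of ``$T$ large'', depend only on $M,\nu,x_0,K$ and on the exponents ($\alpha$, $\beta$, \dots) present in the statement. They never depend on $\Delta$, $\tau$, $\Lambda$ or $h$.

\section{Risk bound}\label{Risk}

Assumptions G1, G2($\Lambda$) and one of the noise conditions are in force in this section.

\subsection{Risk bound for a fixed bandwidth}
The bandwidth belongs to $H=\{2^{-k}:1\le2^k\le T\}$. The averaging scheme is a triple $\theta=(b,d,q)$ of elements of $\{1,2,4,\dots\}$. A window consists of $q$ blocks, a block consists of $d$ observations, and the first $b$ of these are used. We write $\delta=qd\Delta$ and $p=\lfloor n/(3qd)\rfloor$, and we let $\theta$ range over
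\[
\Theta=\big\{(b,d,q):\ d\ge b+\nu,\quad b\le T^3,\quad q\le T^3,\quad T^{-3}\le\delta\le\log T\big\}.
\]
For $T$ large, $\#\Theta\le C\log^3T$ and $p\ge T/(6\delta)$.

If $y\in\R^b$ has empirical quantile function $F_y^{-1}$, its trimmed mean is $\tm(y)=2\int_{1/4}^{3/4}F_y^{-1}(t)dt$. This map is nondecreasing in each coordinate and commutes with the addition of a constant. It is therefore $1$-Lipschitz for the supremum norm. For $b=1$ it is the identity. Let $S_r=\tm(Y_{(r-1)d+1},\dots,Y_{(r-1)d+b})$ and
\[
Z_{j,k}=\frac1q\sum_{r=1}^q\big(S_{3(k-1)q+jq+r}-S_{3(k-1)q+r}\big),\qquad j=1,2,\quad k=1,\dots,p.
\]
Put $\xi_r=L_{rd\Delta}-L_{(r-1)d\Delta}$ and $\zeta_r=S_r-L_{(r-1)d\Delta}$. As $d\ge b+\nu$, the pairs $(\xi_r,\zeta_r)$ are i.i.d. Hence $Z_{j,1},\dots,Z_{j,p}$ are i.i.d., and
\begin{equation}\label{pieces}
Z_{j,1}=\sum_{i=1}^q\frac{i\xi_i-\zeta_i}{q}+\sum_{i=q+1}^{jq}\xi_i+\sum_{i=1}^q\frac{(q-i)\xi_{jq+i}+\zeta_{jq+i}}{q}
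\end{equation}
is a sum of independent terms. The characteristic functions $\varphi_j$ of $Z_{j,1}$ thus satisfy
\begin{equation}\label{ratio}
\varphi_2=e^{\delta\Psi}\varphi_1 .
\end{equation}

Let $\hat\varphi_j(u)=p^{-1}\sum_ke^{iuZ_{j,k}}$. With no tail condition on the noise, we cannot control $\hat\varphi_j-\varphi_j$ on a whole interval, so we work on a grid. Set $\eta=T^{-\log T}$, $\cU_h=\eta\mathbb Z\cap[-1/h,1/h]$ and
\[
\langle F\rangle_h=\eta\sum_{u\in\cU_h}F(u)\kappa_h(u),\qquad |\kappa_h|_1=\eta\sum_{u\in\cU_h}|\kappa_h(u)|\le \frac Ch .
\]
Let $\mu$ and $\hat\mu$ be the minima of $|\varphi_j(u)|$ and $|\hat\varphi_j(u)|$ over $j=1,2$ and $u\in\cU_h$. We call $(h,\theta)$ \emph{admissible} if $\hat\mu\ge T^{-1/8}$. In that case we define $\hat\Psi$ on $\cU_h$ by $\hat\Psi(0)=0$, $\hat\Psi(-u)=\overline{\hat\Psi(u)}$ and, for $u\ge0$,
\[
\hat\Psi(u+\eta)=\hat\Psi(u)+\frac1\delta\log\frac{\hat\varphi_2(u+\eta)\,\hat\varphi_1(u)}{\hat\varphi_1(u+\eta)\,\hat\varphi_2(u)},
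\]
with the principal logarithm. The estimator of $g(x_0)$ is the real number
\[
\hat g_{h,\theta}=\langle\hat\Psi\rangle_h ,
\]
and we put $\hat g_{h,\theta}=0$ if the pair is not admissible. We first bound the bias.

\begin{lem}\label{bias}
For $T$ large and $h\in H$, we have $|\langle\Psi\rangle_h-g_h|\le1/T$ and $|g_h|\le C$. Under G3($\beta$), $|g_h-g(x_0)|\le Ch^\beta$.
\end{lem}

The stochastic error is governed by the real functions
\[
\Phi_j(z)=\big\langle u\mapsto e^{iuz}/\varphi_j(u)\big\rangle_h ,
\]
which are defined when $\mu>0$. The next lemma is the key estimate.

\begin{lem}\label{variance}
There is a constant $C_1$ with the following property. Let $T$ be large and let $h\in H$ satisfy $9C_1(1+A(h))\le\log T$. Then there is $\theta(h)\in\Theta$ for which
\[
\mu\ge e^{-C_1(1+A(h))},\qquad \E\,\Phi_j(Z_{j,1})^2\le e^{C_1(1+A(h))}\,\frac\delta h\quad(j=1,2).
\]
The triple $\theta(h)$ depends on the law of $(L,\eps)$ only through the bounds in the assumptions.
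\end{lem}

We set $C_0=10C_1$ and
\[
V(h)=\frac{e^{C_0A(h)}}{Th}.
\]
We write $[x]_T$ for the projection of $x$ on $[-T,T]$.

\begin{prop}\label{fixed}
For $T$ large and every $h\in H$ with $V(h)\le1$,
\[
\E\big([\hat g_{h,\theta(h)}]_T-g(x_0)\big)^2\le C\big\{(g_h-g(x_0))^2+V(h)\big\}.
\]
\end{prop}

Balancing the two terms gives the minimax rate in every regime.

\begin{thm}\label{minimax}
Let $\alpha\in[0,2]$ and $\beta>0$. For $T$ large,
\[
c\,h_\beta(T)^{2\beta}\le\inf_{\tilde g}\sup_{\cP(\alpha,\beta)}\E\big(\tilde g-g(x_0)\big)^2\le C\,h_\beta(T)^{2\beta},
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$. The lower bound remains true if the law of the noise is known.
\end{thm}

\subsection{Bandwidth selection}
We now choose $h$ and $\theta$ from the data. For an admissible pair, define $\hat\Phi_j$ as $\Phi_j$ with $\hat\varphi_j$ in place of $\varphi_j$, and let $\hat v_j^2=p^{-1}\sum_k\hat\Phi_j(Z_{j,k})^2$. With $\ell=4\log T$, put
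\[
\hat s_{h,\theta}=\frac1\delta\Big\{(\hat v_1+\hat v_2)\sqrt{\frac{2\ell}p}+\frac{40\,|\kappa_h|_1\,\ell}{p\,\hat\mu^2}\Big\}.
\]
Let $\hat H$ be the set of those $h\in H$ for which some $\theta\in\Theta$ is admissible. For $h\in\hat H$, take an admissible $\theta$ minimizing $\hat s_{h,\theta}$, and call the resulting quantities $\hat g_h$ and $\hat s_h$. Then set
\[
\hat B(h)=\max_{h'\in\hat H,\ h'\le h}\big(|\hat g_h-\hat g_{h'}|-\hat s_{h'}\big)_+,\qquad
\hat h\in\arg\min_{h\in\hat H}\{\hat B(h)+\hat s_h\}.
\]
The final estimator is $\hat g=[\hat g_{\hat h}]_T$, or $\hat g=0$ if $\hat H$ is empty. It is the same under E1 and E2, and it involves no constant to be calibrated.

\begin{thm}\label{oracle}
Assume G1, G2($\Lambda$), and either E1($\tau$) or E2. For $T$ large and every $\Delta\le1$,
\[
\E\big(\hat g-g(x_0)\big)^2\le C\min_{h\in H}\Big\{B(h)^2+e^{C_0A(h)}\,\frac{\log T}{Th}\Big\},
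\qquad B(h)=\max_{h'\in H,\ h'\le h}|g_{h'}-g(x_0)| .
\]
\end{thm}

\begin{cor}\label{rate}
For every $\alpha\in[0,2]$, every $\beta>0$ and $T$ large,
\[
\sup_{\cP(\alpha,\beta)}\E\big(\hat g-g(x_0)\big)^2\le C\,h_\beta(T/\log T)^{2\beta}.
\]
\end{cor}

The change from $T$ to $T/\log T$ cannot be avoided.

\begin{thm}\label{adaptlower}
Let $\alpha\in[0,2]$, $0<\beta<\beta'$, $\iota>0$ and $\bar h=h_\beta(T/\log T)$. For $T$ large and any estimator $\tilde g$,
\[
\sup_{\cP(\alpha,\beta')}\E(\tilde g-g(x_0))^2\le\bar h^{2\beta+\iota}
\quad\Longrightarrow\quad
\sup_{\cP(\alpha,\beta)}\E(\tilde g-g(x_0))^2\ge c\,\bar h^{2\beta}.
\]
\end{thm}

Since $A$ is nonincreasing, \eqref{defh} gives $h_{\beta'}(T/\log T)\le\bar h^{(2\beta+1)/(2\beta'+1)}$. So the premise holds, with any $\iota<2(\beta'-\beta)/(2\beta'+1)$, for every estimator that attains the rate of Corollary~\ref{rate} on $\cP(\alpha,\beta')$.

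Finally, $\hat g$ satisfies the bound of \cite[Theorem 3.2]{BL} for each of the kernels allowed there.

\begin{prop}\label{compare}
Suppose that there is no noise, that $L$ is a pure jump process of bounded variation without drift, that $g$ is integrable and that $xg(x)$ is bounded. Let $\tilde K\in\mathbb L^1\cap\mathbb L^\infty$ and
\[
\tilde g_h(x)=\frac1T\sum_{k=1}^n(L_{k\Delta}-L_{(k-1)\Delta})\,\tilde K_h(x-L_{k\Delta}+L_{(k-1)\Delta}).
\]
If $\Delta\log T\le M$ and $T$ is large, then
\[
\E\big(\hat g-g(x_0)\big)^2\le C\inf_{T^{-1/2}\le h\le1}\Big\{\|g-\E\tilde g_h\|_\infty^2+\frac{\log T}{Th}\Big\}.
\]
Here the constants may also depend on $g$ and $\tilde K$.
\end{prop}

\section{Examples}\label{Examples}

We first solve \eqref{defh}. On $\cP(\alpha,\beta)$, each term of $A(h)$ is a multiple of a negative power of $h$, except for the term $a\le M$ when $\alpha=0$. So for every $k\ge1$ there is $\lambda=\lambda(k,\alpha)\ge1$ such that
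\begin{equation}\label{scaling}
kA(\lambda h)\le kM+A(h)\qquad\text{for all }h>0.
\end{equation}
Let $\bar h=h_\beta(T/\log T)$, and let $h_T$ be as in \eqref{classical}. Then
\[
(\bar h/h_T)^{2\beta+1}=e^{A(\bar h)},\qquad A(\bar h)\le A(h_T)\le(\bar h/h_T)^3A(\bar h).
\]
Therefore the adaptive rate is \eqref{classical} if and only if $A(h_T)=O(1)$, that is,
\[
\Delta=O(h_T^\alpha)\ \text{ and }\ \tau^2\Delta=O(h_T^{2+\alpha})\quad\text{under E1($\tau$)},\qquad
\Delta=O(h_T^{2+\alpha})\quad\text{under E2}.
\]
If instead some $r\le1$ satisfies $A(r)\asymp\log T$ and $Tr^{2\beta+1}\ge T^c$, then \eqref{scaling} gives $h_\beta(T)\asymp\bar h\asymp r$. We apply this with $r=(\Delta/\log^2T)^{1/(2+\alpha)}$ and $r=(\Delta/\log T)^{1/(1+\alpha)}$. For fixed $\tau>0$ and $0<\varkappa<(2+\alpha)/(2\beta+1)$, the optimal adaptive risks are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
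\begin{tabular}{c|c|c}
Sampling step & Gaussian noise & Noise of arbitrary law\\ \hline
$\Delta=O(h_T^{2+\alpha})$ & $(\log T/T)^{2\beta/(2\beta+1)}$ & $(\log T/T)^{2\beta/(2\beta+1)}$\\
$T^{-\varkappa}\le\Delta\le(\log T)^{-\alpha}$ & $(\Delta/\log^2T)^{2\beta/(2+\alpha)}$ & $(\Delta/\log^2T)^{2\beta/(2+\alpha)}$\\
$(\log T)^{-\alpha}\le\Delta\le1$ & $(\Delta/\log^2T)^{2\beta/(2+\alpha)}$ & $(\Delta/\log T)^{2\beta/(1+\alpha)}$
\end{tabular}
\end{center}
In the last two rows these are also the minimax rates, so adaptation costs nothing.

\medskip
\textbf{Example 1.} Compound Poisson processes have $\alpha=0$. This case contains every process covered by \cite[Corollary 3.1]{BL}. Indeed, if $g'$ is bounded, then $xg(x)\ge0$ forces $g(0)=0$, so that $N$ is bounded near the origin. Without noise, the rate \eqref{classical} holds for all $\Delta\le1$, in agreement with \cite{Kap,Coca}. With an arbitrary noise it holds exactly when $\Delta=O(h_T^2)$. The condition $\Delta=O(n^{-1/3})$ of \cite{BL} means $\Delta=O(T^{-1/2})$, which is enough if $\beta\ge3/2$.

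For fixed $\Delta$ and an arbitrary noise, the risk is of order $(\log n)^{-2\beta}$. By comparison, density deconvolution with a known Gaussian error has risk $(\log n)^{-\beta}$ \cite{Fan}, and the density is not even identifiable when the characteristic function of the error has compact support.

\textbf{Example 2.} For Gamma and Variance Gamma processes, $g$ is bounded and we can take $\Lambda(h)=M\log(e/h)$. The discontinuity of $g$ at the origin keeps the uniform bias of \cite{BL} away from zero. On the other hand, G3($\beta$) holds for any given $\beta$ if $M$ is large. Theorem~\ref{oracle} gives \eqref{classical} if $\Delta\log T=O(1)$ without noise, and if $\Delta\log T=O(h_T^2)$ with an arbitrary noise.

\textbf{Example 3.} Stable and tempered stable processes of index $\alpha\in(0,2)$ belong to $\cP(\alpha,\beta)$ for $M$ large. For fixed $\Delta$, the minimax risk on this class is of order $(\log n)^{-2\beta/\alpha}$ without noise, $(\log n)^{-4\beta/(2+\alpha)}$ with a Gaussian noise, and $(\log n)^{-2\beta/(1+\alpha)}$ with an arbitrary noise.

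\textbf{Example 4.} A Brownian part requires $\alpha=2$. The rate \eqref{classical} is then attained exactly when $\Delta=O(h_T^2)$ without noise, and exactly when $\Delta=O(h_T^4)$ with an arbitrary noise.

\section{Proofs}\label{Proofs}

We start with three consequences of G1 and G2. Put $r_0=1/(2M)$. We have $\sigma^2+\int(1\wedge x^2)N\le M$ and $\int_{|x|>1}|x|^{r_0}N\le C$. Hence
\begin{equation}\label{Psireg}
|\Psi(u)|\le C(1+u^2),\qquad|\Psi(u)-\Psi(v)|\le C(1+|u|)|u-v|^{r_0}\quad\text{if }|u-v|\le1 .
\end{equation}
Doob's inequality for the martingale part, and the subadditivity of $|x|^{r_0}$ for the jumps larger than one, give
\begin{equation}\label{supL}
\E\sup_{t\le s}|L_t|^{r_0}\le C(1+s).
\end{equation}
Lastly, $N(y)\le M\max(|y|^{-3},|y|^{-1})$ implies
\begin{equation}\label{envelope}
(1\wedge(wy)^4)N(y)\le Mw\qquad(0<w\le1,\ y\ne0).
\end{equation}

\subsection{Proof of Lemma \ref{bias}}
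The number $\langle\Psi\rangle_h$ is a Riemann sum for $g_h$. By \eqref{Psireg}, the error is at most $CT^3\eta^{r_0}\le1/T$.

Let $I=\{x:|x-x_0|\le|x_0|/2\}$. For every $k\ge0$ and $x\notin I$, we have $|K_h(x-x_0)|\le C_kh^k(1+|x|)^{-k}$. So the Gaussian term in \eqref{gh} and the integral over $I^c$ are $O(h^k)$ for every $k$. As $g$ is bounded on $I$, we get $|g_h|\le C$.

Under G3($\beta$), the polynomial $P$ is bounded on $I$, hence its coefficients are bounded. Since $K^*=1$ near $0$, we have $\int K_h(x-x_0)xP(x)dx=x_0P(x_0)=x_0g(x_0)$, and the part of this integral over $I^c$ is $O(h^\beta)$. Therefore
\[
|g_h-g(x_0)|\le Ch^\beta+C\int_I|K_h(x-x_0)|\,|x-x_0|^\beta dx\le Ch^\beta.\qquad\Box
\]

\subsection{Proof of Lemma \ref{variance}}
Fix $h$. If a random variable $Z$ has a characteristic function $\varphi$ with no zero on $[-1/h,1/h]$, put
\[
\cV(Z)=\iint\kappa_h(u)\kappa_h(v)\frac{\varphi(u+v)}{\varphi(u)\varphi(v)}\,du\,dv=\E\Big(\int e^{iuZ}\frac{\kappa_h(u)}{\varphi(u)}du\Big)^2 .
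\]
This does not change when a constant is added to $Z$. Note that $\E\Phi_j(Z_{j,1})^2$ is the Riemann sum of mesh $\eta$ for the double integral $\cV(Z_{j,1})$. For a random variable $X$, define
\[
e(X)=\|K_{h/4}-\E K_{h/4}(\cdot-X)\|_1,\qquad
\cQ(X)=\sup_{x\in\R}\E\big[(1\wedge X^4)\1_{|X-x|\le h}\big].
\]

\begin{lem}\label{algebra}
Let $Z$ be a constant plus a sum of independent variables $X_1,\dots,X_Q$ such that $e(X_i)\le1/2$ for all $i$. Let $D=\sum_ie(X_i)$. Then $|\varphi|\ge e^{-2D}$ on $[-2/h,2/h]$, and
\[
\cV(Z)\le\frac{Ce^{8D}}h\sum_{i=1}^Q\Big(h^3+\frac{\cQ(X_i)}h\Big).
\]
\end{lem}

\begin{proof}
We may take the constant to be zero. Let $U_i=K_{h/4}-\E K_{h/4}(\cdot-X_i)$ and $e_i=\|U_i\|_1$. On $[-2/h,2/h]$ we have $K_{h/4}^*=1$, so that $\varphi=\prod_i(1-U_i^*)$. This proves the first claim.

Let $\mathsf d_0$ be the Dirac mass at $0$. Consider the following measures, where products and powers are taken for the convolution:
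\[
\pi=\prod_i(\mathsf d_0-U_i),\qquad\pi'=\prod_i\sum_{k\ge0}U_i^{\star k},\qquad\varrho=\prod_i\sum_{k\ge0}|U_i|^{\star k}.
\]
On $[-2/h,2/h]$ we have $\pi^*=\varphi$ and $\pi'^*=1/\varphi$. Moreover $|\pi|\le\varrho$, $|\pi'|\le\varrho$ and $\|\varrho\|_1\le e^{2D}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\cV(Z)=\int\Big(\int f_h(z+y)\pi'(dy)\Big)^2\pi(dz)\le e^{2D}\int f_h^2\,d(\varrho\star\varrho).
\end{equation}
Now $\varrho\star\varrho=\mathsf d_0+F$, where $F$ is the function
\[
F=\sum_{(k_1,\dots,k_Q)\ne0}\ \prod_i(k_i+1)|U_i|^{\star k_i}.
\]
Write $[U]=\sup_x(1\wedge x^4)|U(x)|$. The inequality
\begin{equation}\label{subadd}
1\wedge(y_1+\dots+y_k)^4\le k^4\sum_{i=1}^k(1\wedge y_i^4)
\end{equation}
shows that $[F_1\star\dots\star F_k]\le k^4\sum_i[F_i]\prod_{l\ne i}\|F_l\|_1$ for any integrable $F_1,\dots,F_k$. Since $k^4\le C(3/2)^k$, we obtain
\[
[F]\le C\sum_i[U_i]\,\frac{\partial}{\partial e_i}\prod_l\Big(1-\frac32e_l\Big)^{-2}\le Ce^{6D}\sum_i[U_i].
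\]
We have $f_h(0)=0$ and $\int f_h(x)^2(1\wedge x^4)^{-1}dx\le C/h$. So \eqref{CS} yields $\cV(Z)\le Ce^{8D}h^{-1}\sum_i[U_i]$.

It remains to see that $[U_i]\le C(h^3+\cQ(X_i)/h)$. This follows from $1\wedge x^4\le8(x-X_i)^4+8(1\wedge X_i^4)$ and from the bounds
\[
\sup_yy^4|K_{h/4}(y)|\le Ch^3,\qquad\sum_{k\in\mathbb Z}\ \sup_{|y-2kh|\le h}|K_{h/4}(y)|\le C/h.\qedhere
\]
\end{proof}

Two inequalities will serve to apply this lemma. First, if $G$ is an event such that $\E[X\1_G]=0$, Taylor's formula in $\mathbb L^1$ gives
\begin{equation}\label{ebound}
e(X)\le C\big\{\pr(G^c)+h^{-2}\E[X^2\1_G]\big\}.
\end{equation}
Second, let $y_1,\dots,y_J$ be the points of a Poisson process with intensity function $\mathsf n$, where $\int\mathsf n\le1$. Let $X$ be a function of these points and of other variables which, given $J$, are independent of them. Suppose that $|X|\le R+w\sum_i|y_i|$ on an event $G_0$. Suppose also that, for every $x$ and with all else fixed, the values of any one $y_i$ for which $|X-x|\le h$ lie in an interval of length $l\le\infty$. Then
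\begin{equation}\label{Qbound}
\cQ(X)\le\pr(G_0^c)+8\,\E R^4+C\sup_{|I|\le l}\int_I(1\wedge(wy)^4)\,\mathsf n(y)dy ,
\end{equation}
the supremum being over intervals. Indeed, by \eqref{subadd}, $1\wedge X^4\le8R^4+8J^4\sum_i(1\wedge(wy_i)^4)$ on $G_0$. We multiply by $\1_{|X-x|\le h}$ and integrate the $i$th term first in $y_i$, whose conditional density is $\mathsf n/\int\mathsf n$. The bound $\E J^5\le C\int\mathsf n$ then gives \eqref{Qbound}.

We now write $A=A(h)$, $Z=Z_{j,1}$ and $\varphi=\varphi_j$. Let $\lceil x\rceil_2$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $x$. There are three cases, and in each of them our choice of $\theta$ will satisfy
\begin{equation}\label{deltarange}
1\le\delta\Lambda(h)=qda\le C(1+A),\qquad\text{hence}\qquad h^2/M\le\delta\le C(1+A).
\end{equation}
The constant $C_1$ is chosen at the end, larger than all the constants $C$ below. Then $\theta\in\Theta$ follows from \eqref{deltarange} and the explicit values of $b,d,q$. The cases involve a large constant $b_0\ge\max(4,\nu)$, which is fixed in the second one.

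\medskip
$\bullet$ \emph{First case: E1($\tau$) holds.} Take
\[
b=1,\qquad q=\Big\lceil\min\Big(\frac{\tau^2}{h^2},\frac\tau{h\sqrt a}\Big)\Big\rceil_2,\qquad d=\Big\lceil\max\Big(1+\nu,\frac1{qa}\Big)\Big\rceil_2 .
\]
Then $qa\le2A$ and $\tau^2/(qh^2)\le1+A$, and \eqref{deltarange} holds. Since $b=1$, the variable $Z$ is the sum of $\int w(t)dL_t$ and of an independent Gaussian variable of variance at most $2\tau^2/q$. Here $w$ is a deterministic step function with values in $[0,1]$, supported in $[0,3\delta]$. So $Z$ is infinitely divisible, with L\'evy density $\tilde N(x)=\int_{w>0}w(t)^{-1}N(x/w(t))dt$ and some Gaussian variance $\tilde\sigma^2$. By G2 and \eqref{envelope},
\[
\tilde\sigma^2h^{-2}+\int(1\wedge x^2h^{-2})\tilde N(x)dx\le C(1+A),\qquad(1\wedge x^4)\tilde N(x)\le3M\delta .
\]
Up to a constant, $Z$ has the law of a sum of $Q$ independent copies of $X=X^0+\sum_{i\le J}y_i$. The $y_i$ form a Poisson process of intensity $Q^{-1}\tilde N\1_{|x|>h}$, and the independent centered variable $X^0$ collects the Gaussian part and the compensated smaller jumps. We have $h^{-2}\E(X^0)^2+\E J\le C(1+A)/Q$.

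Take $Q=\lceil C'(1+A)\rceil$ with $C'$ large. Then $\E J\le1$ and $\E(X^0)^4\le4h^4$, and \eqref{ebound} with $G=\{J=0\}$ gives $e(X)\le1/2$. Inequality \eqref{Qbound} with $w=1$ and $l=2h$ gives $\cQ(X)\le C(h^4+\delta h/Q)$. By Lemma~\ref{algebra} and \eqref{deltarange},
\begin{equation}\label{cont}
\min_{|u|\le1/h}|\varphi(u)|\ge e^{-C(1+A)},\qquad\cV(Z)\le e^{C(1+A)}\,\delta/h .
\end{equation}

$\bullet$ \emph{Second case: E2 holds and $\min(1/h,a^{-1/2})\ge2b_0$.} Take $q=1/h$. Let $b$ be the largest power of two not exceeding $\min(1/h,a^{-1/2})$, and let $d=\lceil2/(ab)\rceil_2$. Then
\[
b\ge b_0,\qquad d\ge2b\ge b+\nu,\qquad 2/b\le da<4/b,\qquad1\le q/b\le2(1+A).
\]
So \eqref{deltarange} holds. Moreover $b(1+A)\ge1/(2h)$, whence $cb+1+A\ge\sqrt{2c/h}$ for any $c>0$. It follows that
\begin{equation}\label{outlier}
e^{-cb}\le Ce^Ah^5 .
\end{equation}

We first study the noise in one block. Let $G_0$ be the event that fewer than $b/4$ of $\eps_1,\dots,\eps_b$ fall outside $[-M,M]$. These variables split into $\nu+1$ families of independent variables, so Hoeffding's inequality gives $\pr(G_0^c)\le Ce^{-cb}$. Let $\tilde\eps_k$ be the projection of $\eps_k$ on $[-M,M]$. On $G_0$, the two samples have the same trimmed mean, $\tm(\eps)=\tm(\tilde\eps)$. Let $F$ and $F_b$ be the true and empirical distribution functions of the $\tilde\eps_k$, and let $m_0=2\int_{1/4}^{3/4}F^{-1}$. Then
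\[
|\tm(\tilde\eps)-m_0|\le2\int_0^1|F_b^{-1}-F^{-1}|=2\int_{-M}^M|F_b-F| .
\]
The same splitting gives $\E|F_b(x)-F(x)|^4\le C/b^2$. By Minkowski's inequality, $\E|\tm(\tilde\eps)-m_0|^4\le C/b^2$.

Next, on $[0,s]$ with $s=d\Delta$, write $L_t=\gamma_ht+L^0_t+L^1_t$. Here $L^1$ is the sum of the jumps $y_1,\dots,y_J$ larger than $h$ in absolute value, and $L^0$ is a martingale. We have $s\Lambda(h)=da<4/b$ and $|\gamma_h|\le M+\Lambda(h)$. Together with Doob's inequality, this gives
\[
\E J\le\frac4b,\qquad|\gamma_h|s\le\frac Cb,\qquad\E\sup_{t\le s}|L^0_t|^k\le\frac{Ch^k}b\quad(k=2,4).
\]

Each of the at most $3q$ terms of \eqref{pieces} is distributed as $X=w'\xi_1+w''\zeta_1$, with $w'\in[0,1]$ and $w''\in\{-h,0,h\}$. Increasing one jump by $y>0$ increases $\xi_1$ by $y$, and increases $\zeta_1$ by an amount between $0$ and $y$. Thus, as a function of any one jump size, $X$ has all its difference quotients in $[(i-1)/q,\,i/q]$, for an integer $i\in\{1,\dots,q\}$ that depends only on the term. Exactly two terms have $i=1$. Put $w=i/q$.

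Let $X^0$ be the value of $X$ when $L^1$ is deleted, so that $|X-X^0|\le w\sum_k|y_k|$. With $c_0=w'\gamma_hs+w''m_0$, the Lipschitz property of $\tm$ shows that, on $G_0$,
\[
|X^0-c_0|\le R_0:=2\sup_{t\le s}|L^0_t|+h|\gamma_h|s+h|\tm(\tilde\eps)-m_0| .
\]
Let $G=G_0\cap\{J=0\}$. If $b_0$ is large, then $\pr(G^c)\le C/b\le1/2$. Put $\bar X=X-\E[X\mid G]$ and $R=R_0+2\E R_0$. Since $|\E[X\mid G]-c_0|\le2\E R_0$, we have
\[
|\bar X|\le R+w\sum_k|y_k|\ \text{ on }G_0,\qquad\E R^2\le\frac{Ch^2}b,\qquad\E R^4\le\frac{Ch^4}b .
\]
By \eqref{ebound}, $e(\bar X)\le C/b$, with $C$ independent of $b_0$. We fix $b_0$ so that this is at most $1/2$. The sum $D$ of these quantities is at most $Cq/b\le C(1+A)$.

We apply \eqref{Qbound} with $\mathsf n=sN\1_{|y|>h}$. If $i\ge2$, the slope is at least $w/2$ and we can take $l=4h/w$. By \eqref{envelope}, the last term of \eqref{Qbound} is then at most $Csh$. If $i=1$, we take $l=\infty$, and this term is at most $Cs\int(1\wedge y^2)N\le Cs$. Since $s=\delta/q=\delta h$, summing over the terms gives
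\[
\sum\cQ(\bar X)\le C\big(qe^{-cb}+qh^4+qsh+s\big)\le Ce^A\delta h ,
\]
where we used \eqref{outlier} and \eqref{deltarange}. Also $qh^3=h^2\le M\delta$. So Lemma~\ref{algebra} yields \eqref{cont} in this case too.

\medskip
$\bullet$ \emph{Passage to the grid in the first two cases.} Let
\[
\omega=\sup_{|u-v|\le2\eta}|\varphi(u)-\varphi(v)|\le2\,\E(1\wedge\eta|Z|).
\]
In the first case, $|Z|$ is at most $2\sup_{t\le3\delta}|L_t|$ plus the modulus of a Gaussian variable of bounded variance. In the second, $|Z|\le2\sup_{t\le3\delta}|L_t|+2M$ outside an event of probability at most $Cqe^{-cb}$. We use \eqref{supL}, \eqref{outlier} and $\eta^{r_0}\le T^{-4}\le h^4$ to get $\omega\le e^{C(1+A)}h^4$.

The integrand of $\cV(Z)$ is supported in a square of side $2/h$. By \eqref{cont}, its oscillation on any square of side $\eta$ is at most $e^{C(1+A)}(\eta+\omega)$. Hence
\[
|\E\Phi_j(Z)^2-\cV(Z)|\le e^{C(1+A)}h^2\le Me^{C(1+A)}\delta/h ,
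\]
and the lemma follows in these two cases.

\medskip
$\bullet$ \emph{Third case: E2 holds and $\min(1/h,a^{-1/2})<2b_0$.} Then $1/h\le2b_0(1+A)$, and a rough bound is enough. Take $b=1$, $q=\lceil2M/h\rceil_2$ and $d=\lceil\max(1+\nu,1/(qa))\rceil_2$, which satisfy \eqref{deltarange}. For $|u|\le1/h$ we have $-\operatorname{Re}\Psi(u)\le2\Lambda(h)$ and
\[
|\E e^{iu\eps_1/q}|\ge\tfrac78\cos\tfrac12-\tfrac18\ge\tfrac12 .
\]
Here $Z$ is the sum of $\int w\,dL$, as in the first case, and of $2q$ independent terms $\pm\eps_k/q$. So $\mu\ge4^{-q}e^{-6\delta\Lambda(h)}\ge e^{-C(1+A)}$. Finally
\[
\Phi_j^2\le Ch^{-2}\mu^{-2}\le Ch^{-3}\mu^{-2}\,\delta/h\le e^{C(1+A)}\delta/h .\qquad\Box
\]

\subsection{Proof of Proposition \ref{fixed}}
Let $\Omega_0$ be the event that $|\hat\varphi_j(u)-\varphi_j(u)|\le T^{-1/8}/4$ for all $\theta\in\Theta$, $j=1,2$ and $u\in\eta\mathbb Z\cap[-T,T]$. There are at most $\exp(2\log^2T)$ conditions, and $p\ge T/(6\log T)$. By Hoeffding's inequality, $\pr(\Omega_0^c)\le T^{-3}$ for $T$ large.

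On $\Omega_0$, a pair with $\mu\ge2T^{-1/8}$ is admissible and has $\hat\mu\ge\mu/2$. Conversely, an admissible pair has $\mu\ge3\hat\mu/4$, and $z_j=\hat\varphi_j/\varphi_j-1$ satisfies $|z_j|\le1/3$ on $\cU_h$. For such a pair,
\[
\delta\hat\Psi=\delta\Psi+\log(1+z_2)-\log(1+z_1)\qquad\text{on }\cU_h .
\]
Indeed, by \eqref{ratio} the right side is a logarithm of $\hat\varphi_2/\hat\varphi_1$, and it vanishes at $0$. By \eqref{Psireg}, its imaginary part changes between neighbouring grid points by at most $4\arcsin(1/3)+C\delta T\eta^{r_0}<\pi$.

We have $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. So on $\Omega_0$, every admissible pair satisfies
\begin{equation}\label{linear}
\delta\,|\hat g_{h,\theta}-\langle\Psi\rangle_h|\le\sum_{j=1}^2\Big(|\langle z_j\rangle_h|+\frac{\rho_j^2}{\mu^2}\Big),
\end{equation}
where
\[
\langle z_j\rangle_h=\frac1p\sum_{k=1}^p\Phi_j(Z_{j,k})-\E\Phi_j(Z_{j,1}),\qquad
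\rho_j^2=\eta\sum_{u\in\cU_h}|\hat\varphi_j(u)-\varphi_j(u)|^2|\kappa_h(u)| .
\]

If $V(h)\le1$, then $10C_1A(h)\le\log T$. For $T$ large, Lemma~\ref{variance} applies, and $\theta(h)$ has $\mu\ge T^{-1/9}\ge2T^{-1/8}$. From $\E|\hat\varphi_j(u)-\varphi_j(u)|^4\le C/p^2$ we get $\E\rho_j^4\le C/(ph)^2$. As $p\delta\ge T/6$, inequality \eqref{linear} gives
\[
\E\big[(\hat g_{h,\theta(h)}-\langle\Psi\rangle_h)^2\1_{\Omega_0}\big]\le C\Big(\frac{e^{C_1A(h)}}{Th}+\frac{e^{4C_1A(h)}}{(Th)^2}\Big)\le CV(h).
\]
The projection on $[-T,T]$ does not increase the distance to $g(x_0)$, and $\Omega_0^c$ contributes at most $C/T\le CV(h)$ to the risk. Lemma~\ref{bias} completes the proof. $\Box$

\subsection{Proof of Theorem \ref{oracle}}
We use the empirical Bernstein inequality \cite[Theorem 1]{AMS}. Let $X_1,\dots,X_p$ be i.i.d.\ with values in an interval of length $l$, with empirical mean $\bar X$, and let $\bar V=p^{-1}\sum_k(X_k-\bar X)^2$. The inequality states that for every $x>0$, with probability at least $1-3e^{-x}$,
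\[
|\bar X-\E X_1|\le\sqrt{2\bar Vx/p}+3lx/p .
\]
Fix $j$ and a pair $(h,\theta)$ with $\mu>0$. Put $\tilde v_j^2=p^{-1}\sum_k\Phi_j(Z_{j,k})^2$. Since $|\Phi_j|\le|\kappa_h|_1/\mu$, with probability at least $1-3T^{-4}$ we have
\begin{equation}\label{EB}
|\langle z_j\rangle_h|\le\tilde v_j\sqrt{\frac{2\ell}p}+\frac{6|\kappa_h|_1\ell}{p\mu}.
\end{equation}
Next, $\E\rho_j\le(|\kappa_h|_1/p)^{1/2}$, and changing one $Z_{j,k}$ changes $\rho_j$ by at most $2|\kappa_h|_1^{1/2}/p$. By the bounded differences inequality, with probability at least $1-T^{-4}$,
\begin{equation}\label{McD}
\rho_j^2\le(1+\sqrt{2\ell})^2\,\frac{|\kappa_h|_1}p\le\frac{4|\kappa_h|_1\ell}p .
\end{equation}
Let $\Omega$ be the part of $\Omega_0$ on which \eqref{EB} and \eqref{McD} hold for $j=1,2$ and all such pairs. There are $O(\log^4T)$ pairs, so $\pr(\Omega^c)\le CT^{-3}$.

On $\Omega$, for an admissible pair, the Cauchy--Schwarz inequality gives
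\begin{equation}\label{vv}
|\hat v_j-\tilde v_j|\le\|\hat\Phi_j-\Phi_j\|_\infty\le\frac{|\kappa_h|_1^{1/2}\rho_j}{\mu\hat\mu}\le\frac{2|\kappa_h|_1}{\mu\hat\mu}\sqrt{\frac\ell p}.
\end{equation}
We insert \eqref{EB}, \eqref{McD} and \eqref{vv} in \eqref{linear}. Since $1/\mu\le4/(3\hat\mu)$ and $\hat\mu\le1$,
\[
\frac{2\sqrt2}{\mu\hat\mu}+\frac6\mu+\frac4{\mu^2}\le\frac{20}{\hat\mu^2}.
\]
So $|\hat g_{h,\theta}-\langle\Psi\rangle_h|\le\hat s_{h,\theta}$ on $\Omega$, for all admissible pairs at once.

We continue on $\Omega$. Let $h\in\hat H$ and $B'=B(h)+1/T$. By Lemma~\ref{bias}, $|\hat g_{h'}-g(x_0)|\le\hat s_{h'}+B'$ for all $h'\in\hat H$ with $h'\le h$. Hence $\hat B(h)\le\hat s_h+2B'$. The difference $|\hat g_{\hat h}-\hat g_h|$ is at most $\hat B(h)+\hat s_{\hat h}$ if $\hat h\le h$, and at most $\hat B(\hat h)+\hat s_h$ otherwise. By the definition of $\hat h$, both bounds are at most $2(\hat B(h)+\hat s_h)$. Therefore
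\begin{equation}\label{det}
|\hat g-g(x_0)|\le5(B'+\hat s_h).
\end{equation}

Suppose that $h\in H$ satisfies $V(h)\log T\le1$. As in the previous proof, on $\Omega$ the pair $(h,\theta(h))$ is admissible and has $\hat\mu\ge\mu/2$. So $h\in\hat H$ and $\hat s_h\le\hat s_{h,\theta(h)}$. By \eqref{vv} and Lemma~\ref{variance},
\[
\E[\hat s_h^2\1_\Omega]\le C\Big(\frac{\ell\,\E(\tilde v_1^2+\tilde v_2^2)}{T\delta}+\frac{\ell^2}{T^2h^2\mu^4}\Big)\le CV(h)\log T .
\]
The event $\Omega^c$ contributes at most $C/T$ to the risk. So \eqref{det} bounds the risk by $C\{B(h)^2+V(h)\log T\}$.

For $T$ large this applies to $h=1$, because $A(1)\le C$. As $B(1)\le C$, the risk is bounded by a constant. The inequality therefore also holds for those $h$ with $V(h)\log T>1$. $\Box$

\subsection{Proof of Corollary \ref{rate} and of the upper bound in Theorem \ref{minimax}}
Let $t=T/\log T$ for the corollary and $t=T$ for the theorem, and put $h_*=h_\beta(t)$. Let $\lambda$ be given by \eqref{scaling} with $k=C_0\vee1$. For $T$ large there is $h\in H\cap[\lambda h_*,2\lambda h_*)$, and
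\[
\frac{e^{C_0A(h)}}{th}\le\frac{Ce^{A(h_*)}}{th_*}=Ch_*^{2\beta}\le1 .
\]
Lemma~\ref{bias} gives $B(h)\le Ch_*^\beta$. We conclude by Theorem~\ref{oracle} and Proposition~\ref{fixed} respectively. $\Box$

\subsection{Proof of the lower bounds}
We compare two hypotheses. As in deconvolution \cite{Fan}, they differ only at high Fourier frequencies. The dependence between the observations is removed by revealing $L$ at regularly spaced times, as Gloter and Jacod \cite{GJ} do for diffusions.

\medskip
$\bullet$ \emph{The two hypotheses.} Let $\lambda_0\in(0,1]$, and define a subordinator $(R_t)$ as follows. If $\alpha=2$, then $R_t=\lambda_0t$. If $\alpha=0$, it is a Poisson process of rate $\lambda_0$. Otherwise it has no drift and has L\'evy density $\lambda_0r^{-1-\alpha/2}\1_{0<r\le1}$. In all cases, for each $c>0$ there is $c'>0$ such that
\begin{equation}\label{Laplace}
\E\exp(-cR_t/h^2)\le\exp(-c'th^{-\alpha})\qquad(t>0,\ 0<h\le1).
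\end{equation}
Let $W$ be an independent Brownian motion. For $\alpha=2$, the process $(W_{R_t})$ is a Brownian motion of variance $\lambda_0$. For $\alpha=0$ it is a compound Poisson process with Gaussian jumps. For $0<\alpha<2$ its L\'evy density is $\lambda_0\int_0^1(2\pi r)^{-1/2}e^{-x^2/(2r)}r^{-1-\alpha/2}dr$. This function is smooth outside $0$, is at most $C\lambda_0|x|^{-1-\alpha}$, and has Gaussian tails.

Let $\psi$ be a real even Schwartz function such that $\psi(0)\ne0$, $|\psi(y)|\le\pi^{-1}(1+y^2)^{-1}$, and $\psi^*$ is supported in $\{1\le|u|\le2\}$. For $h,\vartheta\in(0,1]$, put
\[
\mathsf f_0(x)=\frac1{\pi(1+(x-x_0)^2)},\qquad\mathsf f_1(x)=\mathsf f_0(x)+\vartheta h^\beta\psi\Big(\frac{x-x_0}h\Big).
\]
Both are probability densities, and $|\mathsf f_1/\mathsf f_0-1|\le\vartheta h^\beta$. Under hypothesis $i\in\{0,1\}$, the process $L$ is the sum of $(W_{R_t})$ and of an independent compound Poisson process with L\'evy density $\lambda_0\mathsf f_i$. The noise is i.i.d., with the same law under both hypotheses; this law is specified below. Let $\pr_i$ be the law of the data and $g^{(i)}$ the corresponding function $g$. Then
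\begin{equation}\label{sep}
|g^{(1)}(x_0)-g^{(0)}(x_0)|=\lambda_0|x_0\psi(0)|\,\vartheta h^\beta=:2\varpi .
\end{equation}

Let $P_\psi$ be the Taylor polynomial of $\psi$ at $0$ of order $\lceil\beta\rceil-1$. Then $|\psi(y)-P_\psi(y)|\le C|y|^\beta$ on $\R$, so $|h^\beta\psi(y/h)-h^\beta P_\psi(y/h)|\le C|y|^\beta$. The polynomial $h^\beta P_\psi(y/h)$ has bounded coefficients. Multiplying by $x=x_0+y$ and discarding the term of degree $\lceil\beta\rceil$, we see that $g^{(1)}-g^{(0)}$ satisfies G3($\beta$) with $C\lambda_0$ in place of $M$. Hence we can fix $\lambda_0$, independently of $h$ and $\vartheta$, so that both hypotheses satisfy G1, G2 with $\Lambda(r)=Mr^{-\alpha}$, and G3($\beta$). For Theorem~\ref{adaptlower} we also arrange that $g^{(0)}$ satisfies G3($\beta'$).

We will prove that there are constants $c_2,\vartheta_0>0$ such that, for a suitable noise and all $\vartheta\le\vartheta_0$,
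\begin{equation}\label{KLbound}
\KL(\pr_1,\pr_0)\le C\vartheta^2\,Th^{2\beta+1}e^{-c_2A(h)},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence.

\medskip
$\bullet$ \emph{Reduction to one block.} Let $m\ge1$ be an integer. In this subsection $\delta$ stands for $m\Delta$. The data can be generated, by a random mechanism common to both hypotheses, from $\lceil n/m\rceil$ independent copies of
\[
X=(L_\Delta+\eps_1,\dots,L_{(m-1)\Delta}+\eps_{m-1},L_{m\Delta}).
\]
For each copy we also reveal the path of $R$ and the jump times of the compound Poisson part. These have the same law under both hypotheses. Given this information,
\[
X=\sum_{l=1}^Jy_lv_l+\Xi+\mathcal E,\qquad\Xi=(W_{R_{i\Delta}})_{i\le m},\qquad\mathcal E=(\eps_1,\dots,\eps_{m-1},0).
\]
The $y_l$ are i.i.d.\ with density $\mathsf f_0$ or $\mathsf f_1$, and each $v_l$ has the form $(0,\dots,0,1,\dots,1)$, with last coordinate $1$. Let $Q_0$ and $Q_1$ be the two conditional laws of $X$. For a vector $v$ of this form, let $\psi_v$ be the image of the signed measure $\psi(y)dy$ under $y\mapsto hyv$. Put
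\[
\Gamma=\max_v\|\psi_v\star\operatorname{Law}(\Xi+\mathcal E\mid R)\|_1 .
\]
This depends on $R$ only. Replacing $\mathsf f_0$ by $\mathsf f_1$ for one jump at a time gives $\|Q_1-Q_0\|_1\le J\vartheta h^{\beta+1}\Gamma$. The bound on $\mathsf f_1/\mathsf f_0$ gives $|dQ_1/dQ_0-1|\le J\vartheta h^\beta(1+\vartheta)^J$. Hence
\[
\KL(Q_1,Q_0)\le\int\Big(\frac{dQ_1}{dQ_0}-1\Big)^2dQ_0\le\vartheta^2h^{2\beta+1}J^2(1+\vartheta)^J\,\Gamma .
\]
The variable $J$ is Poisson with mean $\lambda_0\delta$ and is independent of $R$. So $\E[J^2(1+\vartheta)^J]\le4\delta(1+\delta)e^{\vartheta\delta}$. Since $\lceil n/m\rceil\delta\le T(1+\delta)$, we obtain
\begin{equation}\label{KL1}
\KL(\pr_1,\pr_0)\le4\vartheta^2\,Th^{2\beta+1}(1+\delta)^2e^{\vartheta\delta}\,\E\Gamma .
\end{equation}
Recall that $a=M\Delta h^{-\alpha}$, so that $\delta\le ma$. By \eqref{KL1}, inequality \eqref{KLbound} will follow once we find a noise and an integer $m$ such that
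\begin{equation}\label{goal}
ma\le CA(h)\qquad\text{and}\qquad\E\Gamma\le Ce^{-cA(h)}.
\end{equation}

We need two remarks. First, given $R$, we have $\Xi=W_{R_\delta}\,s+\Xi'$, where $s=(R_{i\Delta}/R_\delta)_{i\le m}$ and the Gaussian vector $\Xi'$ is independent of $W_{R_\delta}$. If $R_\delta=0$ we take $s=(1,\dots,1)$. The last coordinate of $v-s$ is zero and the others lie in $[-1,1]$, so
\begin{equation}\label{vs}
|u\cdot v-u\cdot s|\le\sum_{i<m}|u_i|\qquad(u\in\R^m).
\end{equation}
Second, fix a smooth even function $\chi$ equal to $1$ on $\{1/2\le|t|\le5/2\}$ and supported in $\{1/4\le|t|\le3\}$. For $r\ge0$, define $F_r$ by $F_r^*(t)=\chi(t)e^{-rt^2/2}$. Then
\begin{equation}\label{Fr}
\|F_r\|_1\le C(\|F_r^*\|_2+\|(F_r^*)'\|_2)\le Ce^{-r/64}.
\end{equation}

$\bullet$ \emph{Proof of \eqref{goal} under E1($\tau$).} Let the noise have variance $\tau^2$, and take $m=1+\lfloor\tau/(h\sqrt a)\rfloor$. Then $A(h)/2\le ma\le A(h)$. Put $r_1=\tau^2/((m-1)h^2)$, with $r_1=\infty$ if $m=1$. If $m\ge2$, then $r_1\ge\tau\sqrt a/h\ge a$. So in all cases $r_1\ge A(h)/2$.

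Given $R$, the variance of $u\cdot(\Xi+\mathcal E)$ is at least $R_\delta(u\cdot s)^2+\tau^2\sum_{i<m}u_i^2$. By \eqref{vs},
\[
(u\cdot v)^2\le2(u\cdot s)^2+2(m-1)\sum_{i<m}u_i^2 .
\]
The variance is therefore at least $rh^2(u\cdot v)^2$, where $r=\frac12\min(R_\delta/h^2,r_1)$. Thus $\Xi+\mathcal E$ has the law of $h\,\mathcal N(0,r)\,v$ plus an independent Gaussian vector. The convolution of $\psi$ with $\mathcal N(0,r)$ equals $\psi\star F_r$, so $\Gamma\le Ce^{-r/64}$ by \eqref{Fr}. With \eqref{Laplace} we get $\E\Gamma\le C(e^{-cma}+e^{-cr_1})$, which proves \eqref{goal}.

\medskip
$\bullet$ \emph{Proof of \eqref{goal} under E2.} If $a\le1$, we use the Gaussian noise of variance $1/4$, which satisfies E2. The two expressions in \eqref{defA}, with $\tau=1/2$, are then of the same order, and the previous step applies.

If $a>1$, we use the noise with characteristic function $\varphi_\eps(t)=(1-|t|/t_0)_+$, where the absolute constant $t_0$ is so large that $\pr(|\eps_1|>1)\le1/8$. Take $m=1+\lfloor1/(2t_0h)\rfloor$, so that $ma\asymp a/h\asymp A(h)$. The Fourier transform of $\psi_v\star\operatorname{Law}(W_{R_\delta}s+\mathcal E\mid R)$ is
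\[
\psi^*(h\,u\cdot v)\ \exp\Big(-\frac{R_\delta}2(u\cdot s)^2\Big)\prod_{i<m}\varphi_\eps(u_i).
\]
Where this is not zero, $1\le|h\,u\cdot v|\le2$ and $h\sum_{i<m}|u_i|\le1/2$. By \eqref{vs}, $\chi(h\,u\cdot s)=1$ there. We may thus replace the exponential by $F_r^*(h\,u\cdot s)$, with $r=R_\delta/h^2$. This factor is the Fourier transform of a signed measure on $\R^m$ of norm at most $\|F_r\|_1$. Hence $\Gamma\le\|\psi\|_1\|F_r\|_1$. By \eqref{Fr} and \eqref{Laplace}, $\E\Gamma\le Ce^{-cma}$. This proves \eqref{goal}, and therefore \eqref{KLbound}.

\medskip
$\bullet$ \emph{Conclusion.} Let $h_*=h_\beta(t)$. By \eqref{scaling}, there is a constant $\lambda\ge1$ such that $h=h_*/\lambda$ satisfies $c_2A(h)\ge2A(h_*)-C$. For this $h$, \eqref{KLbound} and \eqref{defh} give
\begin{equation}\label{KL2}
\KL(\pr_1,\pr_0)\le C\vartheta^2\,\frac Tt\,e^{-A(h_*)}.
\end{equation}
For an estimator $\tilde g$, let $G=\{|\tilde g-g^{(0)}(x_0)|\ge\varpi\}$. By \eqref{sep}, its risk is at least $\varpi^2\pr_0(G)$ under $\pr_0$, and at least $\varpi^2\pr_1(G^c)$ under $\pr_1$.

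For Theorem~\ref{minimax}, take $t=T$, and fix $\vartheta$ so that \eqref{KL2} is at most $1/2$. Pinsker's inequality gives $\pr_0(G)+\pr_1(G^c)\ge1/2$. The maximal risk is then at least $\varpi^2/4\ge ch_*^{2\beta}$.

For Theorem~\ref{adaptlower} we follow the argument of \cite{Lep,BLow}. Take $t=T/\log T$, so that $h_*=\bar h$. By \eqref{defh},
\[
\log T\le2\log t=2(2\beta+1)\log(1/\bar h)+2A(\bar h).
\]
So \eqref{KL2} is at most $C\vartheta^2\log(1/\bar h)$, and we fix $\vartheta$ with $C\vartheta^2\le\iota/8$. The premise of the theorem gives $\pr_0(G)\le\bar h^{2\beta+\iota}/\varpi^2\le\bar h^{\iota/2}$ for $T$ large. If we had $\pr_1(G)\ge1/2$, then
\[
\KL(\pr_1,\pr_0)\ge\pr_1(G)\log\frac1{\pr_0(G)}-\log2\ge\frac\iota4\log\frac1{\bar h}-\log2 ,
\]
which is impossible for $T$ large. Thus $\pr_1(G^c)>1/2$, and the risk under $\pr_1$ is at least $\varpi^2/2\ge c\bar h^{2\beta}$. $\Box$

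\subsection{Proof of Proposition \ref{compare}}
Let $P_\Delta$ be the law of $L_\Delta$ and $F=\tilde K_h\star P_\Delta$. The identity $\E[L_\Delta e^{iuL_\Delta}]=\Delta e^{\Delta\Psi(u)}g^*(u)$ shows that $\E\tilde g_h=F\star g$, which is a bounded function. If $g$ is unbounded, the right side of the inequality is infinite. We may therefore assume that $g$ is bounded. After enlarging $M$, G1 holds, and so does G2 with $\Lambda(r)=M\log(e/r)$. Hence $A(r)\le C\Delta\log T\le C$ for all $r\in H$.

Fix $c_3\in(0,1]$ such that $\|\tilde K-K_{c_3}\star\tilde K\|_1\le1/2$. Then $\|F-K_{c_3h}\star F\|_1\le1/2$. Write $\Pi_rf=f-K_r\star f$. If $r\le c_3h/2$, then $\Pi_rK_{c_3h}=0$, so that
\[
\Pi_rg=\Pi_r(g-F\star g)+(F-K_{c_3h}\star F)\star\Pi_rg .
\]
It follows that $\|\Pi_rg\|_\infty\le2(1+\|K\|_1)\|g-\E\tilde g_h\|_\infty$. By \eqref{gh},
\[
g_r-g(x_0)=-\Pi_rg(x_0)+\frac1{x_0}\int yK_r(y)g(x_0+y)dy .
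\]
The Fourier transform of $yK_r(y)$ vanishes on the support of $K_{2r}^*$, so $g$ can be replaced by $\Pi_{2r}g$ in the last integral. Hence $B(r)\le C\|g-\E\tilde g_h\|_\infty$ for $r\le c_3h/4$. For $T$ large and $T^{-1/2}\le h\le1$, the interval $(c_3h/8,c_3h/4]$ contains some $r\in H$. Theorem~\ref{oracle} applied with this $r$ gives the result. $\Box$

\end{document}
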